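\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}

\title{\bf Network Synchronization with Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linearly coupled nonidentical nodes in $\R^m$ over switching directed graphs with a dwell time and with arc weights bounded above and below. The self-dynamics of each node is the negative of a continuous monotone map. It need not be a gradient, and the nodes may oscillate forever. We prove that a common equilibrium forces all nodes onto one quasi-periodic orbit, provided that the coupling synchronizes $N+1$ specified scalar linear networks, where $N$ is the number of nodes. This requirement is the weakest one that works for the whole class, and it holds under uniform joint strong connectivity. Conversely, under a no-drift condition, which holds as soon as one node has a nonempty bounded set of equilibria, no solution can synchronize without a common equilibrium. These results extend the exact synchronization theorems of Shi, Proutiere and Johansson from convex gradients to monotone maps. We also show that no larger class of continuous self-dynamics closed under adding constants has the same synchronization property.
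\end{abstract}

\section{Introduction}
Whether a network synchronizes depends both on its communication graph and on what its nodes would do in isolation. For identical neutrally stable linear nodes, synchronization is possible over switching graphs that are only jointly connected \cite{scardovi}. For nonidentical nodes there is a further obstruction, expressed by the internal model principle: the nodes must be able to generate a common motion \cite{wieland,burger}.

Shi, Proutiere and Johansson \cite{spj} made this obstruction explicit for self-dynamics $f_i=-\nabla F_i$ with $F_i$ convex. On a fixed connected undirected graph, they proved that synchronization is equivalent to the existence of a common zero of the $f_i$ \cite[Theorem~1]{spj}. That theorem assumes that all the zero sets are nonempty and bounded, and that no $f_i$ points away from the convex hull of their union. On uniformly jointly strongly connected digraphs they proved that a common zero is sufficient, and that the states converge if the common zeros have an interior point \cite[Theorems~3 and~4]{spj}.

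Related work has gone in two directions. The first relaxes the connectivity for nodes that come to rest in isolation. Projection flows were treated over undirected graphs with unbounded communication gaps in \cite{sjh}, and over uniformly connected or cut-balanced graphs without a dwell time in \cite{pc}. Discrete-time counterparts for paracontractions appear in \cite{fm,pcc}. The second direction allows oscillating nodes. Nonidentical passive nodes synchronize their outputs over a fixed strongly connected graph; see \cite{pm} and its references. For identical nodes with a convex Lyapunov function, Yang et al.\ \cite{yang} showed that joint connectivity gives agreement on the value of that function. They obtained agreement of the states for fixed graphs, or for sufficiently small Lipschitz constants.

Two difficulties arise when nonidentical oscillating nodes are combined with switching. First, the proof in \cite{spj} shows that $f_i(x_i(t))\to0$ and then treats the self-dynamics as a vanishing disturbance. This fails for oscillators, and passivity is no substitute: two passive nodes can agree whenever they are linked and separate whenever they are not (Example~1). Second, without a common zero there is no a priori bound on the solutions, so that necessity cannot be read off from a limit set.

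In this paper we overcome both difficulties when each $-f_i$ is a continuous monotone map, keeping the dwell time and weight bounds of \cite{spj}. We show that a common zero yields synchronization to a quasi-periodic orbit under every coupling that passes $N+1$ scalar linear tests. Under a no-drift condition, we show that without a common zero the asymptotic disagreement has a positive lower bound, uniformly over graphs and initial states. Together these results give a necessary and sufficient condition over switching digraphs, and they contain Theorems~1, 3 and~4 of \cite{spj}. We also prove that monotonicity is the limit of such an extension, in the sense of Theorem~\ref{thmmax}. We do not extend the approximate synchronization theorems of \cite{spj}.

Several of our tools are borrowed. The rigidity of nonexpansive flows on their limit sets goes back to Dafermos and Slemrod \cite{ds}; see also \cite{hl,duvall}. Kolmogorov's absolute probabilities, the associated quadratic Lyapunov function, and the associated Markov chain have been used for linear consensus in \cite{tn,bm}. Our induction over growing sets of nodes resembles arguments for unrestricted products of contractions \cite{aa,ekn}. The extraction of linear functionals from escaping orbits follows an idea of \cite{kn,karlsson}. The main new steps are Lemmas~\ref{lemlink} and~\ref{lempseudo}.

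Section~2 collects preliminaries, and Section~3 gives the model and the assumptions. Section~4 states and proves the synchronization theorems. Section~5 discusses when the assumptions hold and why they are needed, and Section~6 concludes. The longer proofs of lemmas are in the appendices.

\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm, $|y|_C$ for the distance from $y$ to a set $C$, and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are entrywise. Differential relations hold almost everywhere.

\subsection{Directed Graphs}
All digraphs have node set $\V=\{1,\dots,N\}$, $N\ge2$, and no self-loops. Node $j$ is a \emph{neighbor} of $i$ if $(j,i)$ is an arc. Node $l$ is \emph{reachable} from $i$ if $l=i$ or a directed path leads from $i$ to $l$. A digraph is \emph{strongly connected} if every node is reachable from every other. For a switching digraph $\G_{\sigma(t)}$, the joint graph $\G([s,t))$ consists of all arcs present at some time in $[s,t)$. We call $\G_{\sigma(t)}$ \emph{uniformly jointly strongly connected} if, for some $T>0$, all the graphs $\G([t,t+T))$ are strongly connected.

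\subsection{Dissipative Vector Fields}
We call $f:\R^m\to\R^m$ \emph{dissipative} if it is continuous and $-f$ is monotone, that is,
$$
\langle f(y)-f(y'),y-y'\rangle\le0,\qquad y,y'\in\R^m .
$$
The distance between two solutions of $\dot y=f(y)$ is then nonincreasing, and the equation defines a semigroup of $1$-Lipschitz maps $\varphi_t$, $t\ge0$. The next lemma is standard; part (ii) is Minty's argument \cite{minty}.

\begin{lemma}\label{lembasic}
Let $f$ be dissipative.

(i) If $\dot y=f(y)+u(t)$, then $|y(t)-\varphi_{t-s}(p)|\le|y(s)-p|+\int_s^t|u|$ for all $p$ and $s\le t$.

(ii) $f(z)=0$ if and only if $\langle z-y,f(y)\rangle\ge0$ for all $y$.
\end{lemma}
{\it Proof.} In (i), the distance on the left has derivative at most $|u|$. In (ii), necessity follows from the definition. For sufficiency, take $y=z+\lambda f(z)$, divide by $\lambda$, and let $\lambda\downarrow0$. \hfill$\square$

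\medskip
We also need the following version of the rigidity results in \cite{ds,hl,duvall}. Appendix~A gives a proof.

\begin{lemma}\label{lemrigid}
Let $f$ be dissipative with $f(0)=0$. There are a closed set $\cR\ni0$ and a skew-symmetric matrix $S$ such that

(i) $e^{St}\cR=\cR$ for all $t\in\R$, and $\varphi_t(y)=e^{St}y$ for $y\in\cR$ and $t\ge0$;

(ii) $|\varphi_t(y)|_{\cR}\to0$ as $t\to\infty$, uniformly for $y$ in bounded sets.
\end{lemma}

\section{Problem Definition}
We use the network model of \cite{spj}. The signal $\sigma$ is piecewise constant and right-continuous, and consecutive switches are at least $\tau_D>0$ apart. Let $\mathcal N_i(\sigma(t))$ be the set of neighbors of $i$ at time $t$. The states $x_i\in\R^m$ obey
\begin{equation}\label{syn}
\dot x_i=f_i(x_i)+K\sum_{j\in\mathcal N_i(\sigma(t))}a_{ij}(t)(x_j-x_i),\qquad i\in\V,
\end{equation}
where $K>0$ and the $a_{ij}$ are measurable with $0<a_*\le a_{ij}(t)\le a^*$.

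Put $w_{ij}(t)=Ka_{ij}(t)$ if $j\in\mathcal N_i(\sigma(t))$, and $w_{ij}(t)=0$ otherwise. The \emph{coupling} is the Laplacian $L(t)$ given by $(Lr)_i=\sum_jw_{ij}(r_i-r_j)$. Nonzero weights are at least $w_*:=Ka_*$, and $\sum_jw_{ij}\le\bar w:=(N-1)Ka^*$. We write $Z_i=\{z:f_i(z)=0\}$. Our main assumption is the following.

\medskip
\noindent{\bf[B1]} Each $f_i$ is dissipative.
\medskip

Under B1 the right-hand side of (\ref{syn}) is one-sided Lipschitz in $x$, uniformly in $t$. Hence each initial state gives a unique Carath\'eodory solution on $[0,\infty)$.

\begin{remark}
B1 holds for $f_i=-\nabla F_i$ with $F_i$ convex and $C^1$, as in \cite{spj}. It also holds for saddle-point flows of $C^1$ convex--concave functions, and for $f_i(y)=A_iy+b_i$ with $A_i+A_i^T$ negative semidefinite. A nonlinear example in the plane is
$$
f_i(y)=Jy-\max\{|y|^2-\alpha_i^2,0\}\,y,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad\alpha_i>0 .
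$$
Every circle about the origin of radius at most $\min_i\alpha_i$ is a periodic orbit of all these nodes.
\end{remark}

\begin{definition}
A solution of (\ref{syn}) \emph{synchronizes} if $|x_i(t)-x_j(t)|\to0$ for all $i,j$. \emph{Global synchronization} means that every solution synchronizes.
\end{definition}

\begin{definition}
The coupling is \emph{admissible} if, for each $k=0,1,\dots,N$, global synchronization holds for the scalar network
\begin{equation}\label{test}
\dot r_i=-\delta_{ik}r_i-(L(t)r)_i,\qquad i\in\V .
\end{equation}
Here $\delta_{ik}$ is the Kronecker symbol, so that test $k=0$ is linear consensus.
\end{definition}

\begin{remark}\label{remtest}
Each test is an instance of (\ref{syn}) with convex quadratic $F_i$ and a common zero. Any connectivity condition that guarantees synchronization of all such networks therefore implies admissibility. Proposition~\ref{propgraph} gives graphical conditions for admissibility, including uniform joint strong connectivity.
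\end{remark}

For necessity we exclude directions in which the nodes can drift together.

\medskip
\noindent{\bf[B2]} If $\nu\in\R^m$ satisfies $\langle\nu,f_i(y)\rangle\ge0$ for all $i$ and $y$, then $\langle\nu,f_i(y)\rangle=0$ for all $i$ and $y$.
\medskip

By Proposition~\ref{propdrift}, B2 holds whenever a single $Z_i$ is nonempty and bounded.

\section{Time-varying Directed Graphs -- Exact Synchronization}
Our main result is the following criterion.

\begin{theorem}\label{thmmain}
Let B1 and B2 hold, and let the coupling be admissible. Then System (\ref{syn}) achieves global synchronization if and only if $\bigcap_{i}Z_i\ne\emptyset$.
\end{theorem}

It follows at once from two more precise statements. The first does not need B2.

\begin{theorem}\label{thmsuff}
Let B1 hold, let the coupling be admissible, and let $z\in\bigcap_iZ_i$. There is a skew-symmetric matrix $S$, independent of the coupling, with the following property. For every solution of (\ref{syn}) there is $\xi\in\R^m$ such that $c(t)=z+e^{St}\xi$ satisfies
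$$
\dot c=f_i(c)\quad\text{and}\quad\lim_{t\to\infty}|x_i(t)-c(t)|=0\qquad\text{for all }i\in\V .
$$
If each $f_i$ is the negative gradient of a convex function, then $c$ is a constant in $\bigcap_iZ_i$.
\end{theorem}

The second needs neither connectivity nor boundedness of solutions.

\begin{theorem}\label{thmnec}
Let B1 and B2 hold, and suppose $\bigcap_iZ_i=\emptyset$. There is $\epsilon_0>0$, depending only on $f_1,\dots,f_N$, such that for every coupling and every solution of (\ref{syn}),
$$
\limsup_{t\to\infty}\max_{i,j}|x_i(t)-x_j(t)|\ge\frac{\epsilon_0}{\max\{1,(N-1)Ka^*\}} .
$$
\end{theorem}

Compared with \cite[Theorem~1]{spj}, Theorem~\ref{thmmain} allows non-gradient nodes and switching directed graphs, drops the condition on the convex hull of the zero sets, and needs at most one of these sets to be bounded. Theorem~\ref{thmsuff} contains \cite[Theorems~3 and~4]{spj}, with no interior point required. The order $1/K$ in Theorem~\ref{thmnec} is attained: for $f_1(y)=1-y$ and $f_2(y)=-1-y$ on an undirected edge of unit weight, $x_1-x_2\to2/(1+2K)$.

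We first present the lemmas and then prove Theorems~\ref{thmsuff} and~\ref{thmnec}.

\subsection{Preliminary Lemmas}
Let $\Phi(t,s)$ be the transition matrix of $\dot r=-L(t)r$. Put
$$
h=\tau_D/2,\qquad\kappa=\min_{0\le d<N}(w_*h)^d/d!\in(0,1].
$$
By the dwell time we can choose $t_0<t_1<\cdots$ with $\tau_D\le t_{n+1}-t_n\le2\tau_D$ such that the graph is constant on each \emph{block} $[t_n,t_{n+1})$.

\begin{lemma}\label{lemphi}
For $s\le t$, the matrix $\Phi(t,s)$ is row-stochastic and $\Phi_{ii}(t,s)\ge e^{-\bar w(t-s)}$. Moreover:

(i) If $\dot r\le-Lr$, then $r(t)\le\Phi(t,s)r(s)$.

(ii) If the graph is constant on $[s,t)$ and $l$ is not reachable from $i$ in it, then $\Phi_{li}(t,s)=0$.

(iii) If $s\le t-h$, the graph is constant on $[t-h,t)$, and $l$ is reachable from $i$ in it, then $\Phi_{li}(t,s)\ge\kappa e^{-\bar w(t-s)}$.
\end{lemma}
{\it Proof.} We have $L\mathbf 1=0$, the matrix $W=\bar wI_N-L$ is nonnegative, and
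$$
\Phi(t,s)=e^{-\bar w(t-s)}\sum_{d\ge0}\ \int_{s<v_1<\dots<v_d<t}W(v_d)\cdots W(v_1)\,dv .
$$
This gives the first assertions and (ii), and (i) follows by variation of constants. For (iii), keep only the term of a path of length $d<N$ from $i$ to $l$, with all times in $(t-h,t)$. \hfill$\square$

\medskip
For the next two lemmas we adopt the hypotheses of Theorem~\ref{thmsuff}, translate so that $z=0$, and fix a solution $x$.

Each column of $\Phi(\cdot,s)$ extends back to time $0$ as a solution of test $0$. Its largest entry is nonincreasing and its smallest entry is nondecreasing. Admissibility therefore gives probability vectors $\mu(s)$ such that
\begin{equation}\label{mu}
\lim_{t\to\infty}\Phi(t,s)=\mathbf 1\mu(s)^T,\qquad\mu(s)^T=\mu(t)^T\Phi(t,s),\qquad\dot\mu^T=\mu^TL .
\end{equation}
The entries of $\mu$ need not be bounded away from zero. Define
$$
u_i=\sum_jw_{ij}(x_j-x_i),\qquad d_i=\sum_jw_{ij}|x_j-x_i|^2,
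$$
so that $|u_i|^2\le\bar wd_i$. For a curve $c$, let $D_j=|x_j-c|^2$, $j\in\V$. Since $2\langle x_i-c,x_j-x_i\rangle=D_j-D_i-|x_j-x_i|^2$, B1 gives
\begin{equation}\label{D}
\dot D_i\le-(LD)_i-d_i\qquad\text{for every $i$ such that }\dot c=f_i(c).
\end{equation}
Take $c=0$. Then Lemma~\ref{lemphi}(i) bounds the solution, and (\ref{mu}) gives $\frac{d}{dt}\mu^TD\le-\sum_i\mu_id_i$. Thus
\begin{equation}\label{energy}
|x_i(t)|\le\rho:=\max_j|x_j(0)|,\qquad\int_0^\infty\sum_i\mu_id_i\,dt\le\rho^2 .
\end{equation}

Let $\varphi^i_t$, $\cR_i$ and $S_i$ be associated with $f_i$ as in Lemma~\ref{lemrigid}. For a nonempty $I\subseteq\V$, define
$$
\cR_I=\Big\{y\in\bigcap_{i\in I}\cR_i:\ e^{S_it}y=e^{S_jt}y\text{ for all }i,j\in I,\ t\in\R\Big\}.
$$
This set is closed, contains $0$, and is invariant under $e^{S_kt}$ for $k\in I$. If $y\in\cR_I$ and $k\in I$, then $e^{S_kt}y$ is a solution of every isolated node in $I$. Also,
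\begin{equation}\label{glue}
\cR_I\cap\cR_{I'}=\cR_{I\cup I'}\qquad\text{whenever }I\cap I'\ne\emptyset .
\end{equation}
Since $0\in\cR_I$, a point of $\cR_I$ nearest to a point of norm at most $\rho$ has norm at most $2\rho$.

The next lemma says that an active arc brings its receiver close to an entire common orbit of its two ends, except at a set of times of finite weight. Its proof is in Appendix~B.

\begin{lemma}\label{lemlink}
For $i\ne j$ and $\epsilon>0$, the function $\mu_iw_{ij}$ is integrable over the set $\{t\ge0:|x_i(t)|_{\cR_{\{i,j\}}}>\epsilon\}$.
\end{lemma}

Different arcs may be active at widely separated times. We carry the information from one arc to the next along a random path of nodes. The proof is in Appendix~C.

\begin{lemma}\label{lempath}
There is a random right-continuous path $X_t\in\V$, $t\ge0$, with finitely many jumps in bounded intervals, such that
\begin{equation}\label{law}
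\mathbb P(X_t=i,\ X_s=j)=\mu_i(t)\Phi_{ij}(t,s),\qquad s\le t .
\end{equation}
With $Y_t=x_{X_t}(t)$, the following hold almost surely.

(i) $X$ visits every node at arbitrarily large times.

(ii) $|Y_\tau|_{\cR_{\{X_\tau,X_{\tau-}\}}}\to0$ as $\tau\to\infty$ through the jump times of $X$.

(iii) There is a function $\beta(s)\to0$, depending on the path, such that
$$
|Y_t-e^{S_k(t-s)}y|^2\le|Y_s-y|^2+\beta(s)
$$
whenever $s<t$, $X$ stays in $I\subseteq\V$ on $[s,t)$, $k\in I$, $y\in\cR_I$ and $|y|\le2\rho$.
\end{lemma}

The last lemma concerns necessity and involves no graph. An \emph{$\epsilon$-pseudo-orbit} is a tuple of locally absolutely continuous curves $x_i:[0,\infty)\to\R^m$ with
$$
|\dot x_i-f_i(x_i)|\le\epsilon,\qquad|x_i-x_j|\le\epsilon,\qquad i,j\in\V .
$$
The curves may be unbounded. The proof is in Appendix~D.

\begin{lemma}\label{lempseudo}
Let B1 and B2 hold. If an $\epsilon$-pseudo-orbit exists for every $\epsilon>0$, then $\bigcap_iZ_i\ne\emptyset$. Assumption B2 is not needed if these pseudo-orbits lie in one bounded set.
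\end{lemma}

\subsection{Proofs of Statements}
\subsubsection{Proof of Theorem \ref{thmsuff}}
Keep the notation above and put $S=S_1$. In the first two steps we fix a path with properties (i)--(iii) of Lemma~\ref{lempath}.

\medskip
\noindent{\it Step 1.} Call $I\subseteq\V$ \emph{attained} if there are times $s_n\to\infty$ with $X_{s_n}\in I$ and $|Y_{s_n}|_{\cR_I}\to0$. We show that $\V$ is attained.

By (i) there are infinitely many jumps, so by (ii) some pair of nodes is attained. Suppose that $I\ne\V$ is attained along $s_n$. Let $\tau_n$ be the first time after $s_n$ at which $X\notin I$; it is finite by (i). Along a subsequence,
$$
X_{\tau_n}=i\notin I,\qquad X_{\tau_n-}=j\in I,\qquad Y_{\tau_n}\to y_*
$$
for fixed $i$, $j$ and $y_*$. Applying (iii) to a point of $\cR_I$ nearest to $Y_{s_n}$ gives
$$
|Y_{\tau_n}|_{\cR_I}^2\le|Y_{s_n}|_{\cR_I}^2+\beta(s_n)\to0 .
$$
Hence $y_*\in\cR_I$. By (ii), also $y_*\in\cR_{\{i,j\}}$. Now (\ref{glue}) gives $y_*\in\cR_{I\cup\{i\}}$, so $I\cup\{i\}$ is attained along $\tau_n$. After finitely many repetitions, $\V$ is attained.

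\medskip
\noindent{\it Step 2.} Put $\zeta_t=e^{-St}Y_t$. Let $\V$ be attained along $s_n$, and let $y_n\in\cR_\V$ be nearest to $Y_{s_n}$. By (iii),
$$
\sup_{t>s_n}|\zeta_t-e^{-Ss_n}y_n|^2\le|Y_{s_n}|_{\cR_\V}^2+\beta(s_n)\to0 .
$$
Thus $\zeta_t$ converges to a point $\xi\in\cR_\V$.

\medskip
\noindent{\it Step 3.} We show that $\xi$ is almost surely constant. By (\ref{law}),
$$
\E\langle\zeta_s,\zeta_t\rangle=\sum_{i,j}\mu_i(t)\Phi_{ij}(t,s)\big\langle e^{-Ss}x_j(s),e^{-St}x_i(t)\big\rangle .
$$
Let $t\to\infty$. By (\ref{mu}) and bounded convergence, $\E\langle\zeta_s,\xi\rangle=\langle\E\zeta_s,\E\xi\rangle$. Letting $s\to\infty$ gives $\E|\xi|^2=|\E\xi|^2$, as required.

\medskip
\noindent{\it Step 4.} Since $\xi\in\cR_\V$, the curve $c(t)=e^{St}\xi$ solves $\dot c=f_i(c)$ for all $i$. By (\ref{D}), Lemma~\ref{lemphi}(i) and (\ref{mu}), for every $i$ and $s$,
$$
\limsup_{t\to\infty}|x_i(t)-c(t)|^2\le\sum_j\mu_j(s)|x_j(s)-c(s)|^2=\E|\zeta_s-\xi|^2 .
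$$
The right-hand side tends to zero as $s\to\infty$.

Finally, let $f_i=-\nabla F_i$ with $F_i$ convex. Then $0$ minimizes $F_i$, and
$$
F_i(c)-F_i(0)\le\langle\nabla F_i(c),c\rangle=-\langle Sc,c\rangle=0 .
$$
So $c(t)\in Z_i$ and $\dot c=0$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{thmnec}}
By Lemma~\ref{lempseudo}, there is $\epsilon_0>0$ for which no $\epsilon_0$-pseudo-orbit exists. Every solution of (\ref{syn}) satisfies $|\dot x_i-f_i(x_i)|\le\bar w\max_j|x_j-x_i|$. If a solution violated the stated bound, a tail of it would be an $\epsilon_0$-pseudo-orbit. \hfill$\square$

\begin{remark}
By the last sentence of Lemma~\ref{lempseudo}, one bounded synchronizing solution implies a common zero even without B2. Under B1 and admissibility alone, a common zero therefore exists if and only if all solutions are bounded and synchronize.
\end{remark}

\section{The Assumptions -- Feasibility and Sharpness}
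\subsection{Assumption Feasibility}
\begin{proposition}\label{propgraph}
(i) Suppose that for some $T>0$ there are arbitrarily large $s$ such that $\G([s+qT,s+(q+1)T))$ is strongly connected for $q=0,\dots,N-2$. Then the coupling is admissible. In particular, this holds under uniform joint strong connectivity.

(ii) Suppose that every arc of each $\G_{\sigma(t)}$ lies on a directed cycle of that graph, as is the case for undirected graphs. Then the coupling is admissible if and only if $\G([t,\infty))$ is strongly connected for every $t$.
\end{proposition}
{\it Proof.} We first show that the coupling is admissible if, for some $\gamma>0$,
\begin{equation}\label{mix}
\min_{i,j}\Phi_{ij}(t,s)\ge\gamma\quad\text{for some pairs $s<t$ with $s$ arbitrarily large.}
\end{equation}
In test $0$, the nonincreasing quantity $\max_ir_i-\min_ir_i$ shrinks by a factor of at most $1-\gamma$ over each such interval. Hence it tends to zero.

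Test $k\ge1$ is a positive linear system, so it is enough to show that the solution with $r(0)=\mathbf 1$ tends to zero. This solution satisfies $r\ge0$ and $\dot r\le-Lr$, so $R=\max_ir_i$ decreases to some $\theta\ge0$. From $\dot r_k\le-r_k+\bar w(R-r_k)$ we get $\limsup r_k\le\theta\bar w/(1+\bar w)$. For the pairs in (\ref{mix}), $R(t)\le R(s)-\gamma(R(s)-r_k(s))$. In the limit, $\theta\le\theta-\gamma\theta/(1+\bar w)$, so $\theta=0$.

It remains to verify (\ref{mix}). By Lemma~\ref{lemphi}, all positive entries of $\Phi(t_{n+1},t_n)$ are at least $\gamma_0=\kappa e^{-2\bar w\tau_D}$. The support of a column of $\Phi(t,s)$ is nondecreasing in $t$, and it grows whenever an arc leaves it.

(i) Each strongly connected window enlarges the support unless it is already $\V$. Hence $\Phi(s+(N-1)T,s)$ is positive. For $s\ge t_0$, extend this interval to a union of blocks. The number of blocks is bounded independently of $s$, so (\ref{mix}) holds with $\gamma$ a fixed power of $\gamma_0$.

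(ii) Follow a column of $\Phi(t_n,t_{n_0})$ as $n$ increases. If no arc of a block leaves the support, then by the cycle condition none enters it, and the least positive entry does not decrease. Otherwise the support grows, and the least positive entry retains at least the fraction $\gamma_0$ of its value. This happens at most $N-1$ times. If $\G([t,\infty))$ is always strongly connected, the support eventually equals $\V$, and (\ref{mix}) holds with $\gamma=\gamma_0^{N-1}$. If not, the nodes eventually split into two groups with no arcs between them, and test $0$ fails. \hfill$\square$

\begin{proposition}\label{propdrift}
Let B1 hold. Then B2 holds if some $Z_i$ is nonempty and bounded. It also holds if every $f_i$ is affine and has a zero.
\end{proposition}
{\it Proof.} Suppose $\langle\nu,f_i(y)\rangle\ge0$ for all $i$ and $y$. If $z\in Z_i$ and $\lambda\ge0$, then $\langle z+\lambda\nu-y,f_i(y)\rangle\ge0$ for all $y$, so $z+\lambda\nu\in Z_i$ by Lemma~\ref{lembasic}(ii). If $Z_i$ is bounded, this forces $\nu=0$. In the affine case, the nonnegative affine function $\langle\nu,f_i(\cdot)\rangle$ is constant, and it vanishes on $Z_i$. \hfill$\square$

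\subsection{Assumption Sharpness}
By Remark~\ref{remtest}, admissibility cannot be weakened if the conclusion is to hold for all networks satisfying B1. We next consider B1 itself.

\begin{theorem}\label{thmmax}
Let $f:\R^m\to\R^m$ be continuous and not dissipative. There is $z\in\R^m$ such that, for every sufficiently large $K$, some convex quadratic $F$ minimized at $z$ has the following property. The two nodes $f_1=f-f(z)$ and $f_2=-\nabla F$, joined by a fixed undirected edge of unit weight, share the zero $z$ but do not achieve global synchronization.
\end{theorem}
{\it Proof.} Choose $y$ and $z$ such that $v=f(y)-f(z)$ satisfies $\langle v,y-z\rangle>0$. Put $y'=y-v/K$. For large $K$ we have $\alpha:=\langle v,y'-z\rangle>0$. Let $F(p)=\langle v,p-z\rangle^2/(2\alpha)$. Then $f_1(y)=v$ and $f_2(y')=-v$. Hence $(y,y')$ is an equilibrium of (\ref{syn}), and $y\ne y'$. \hfill$\square$

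\medskip
Consider the classes of continuous vector fields that contain the negative gradients of convex quadratics and are closed under adding constants. By Theorems~\ref{thmsuff} and~\ref{thmmax}, the dissipative fields form the largest such class in which a common zero guarantees synchronization under every admissible coupling.

We close with three examples. In each, $N=m=2$, $K=1$, and the nodes are joined by an undirected edge that has unit weight when active.

\medskip
\noindent{\bf Example 1} (Passivity is not enough). Let $f_1(y)=Jy$ and $f_2(y)=\omega(y)Jy$ with $\omega$ smooth and positive. Then $f_i(0)=0$ and $\langle y,f_i(y)\rangle=0$. At angle $\theta$ on the unit circle let $1/\omega=1+\chi(\theta)$, where $\chi\not\equiv0$ is smooth, is supported in $(\pi,2\pi)$, has integral zero, and satisfies $|\chi|<1$. The isolated orbits from $(1,0)$ are distinct and $2\pi$-periodic, and they coincide on the intervals $[2\pi n,2\pi n+\pi)$. Activate the edge exactly on these intervals. The graph is uniformly jointly strongly connected, and the two orbits form a solution of (\ref{syn}) that does not synchronize.

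\medskip
\noindent{\bf Example 2} (The dwell time cannot be dropped). Let $f_1(y)=Jy$ and $f_2=0$. Let the edge weight $w(t)$ be the indicator of $\bigcup_{n\ge1}[2\pi n,2\pi n+1/n)$. Since $\int w=\infty$, test $0$ is passed. The other tests are passed because
$$
\tfrac12\tfrac{d}{dt}|r|^2=-r_k^2-w(r_1-r_2)^2\le-\tfrac13w|r|^2 .
$$
For a unit vector $\xi$, the isolated orbits $c_1=e^{Jt}\xi$ and $c_2=\xi$ satisfy $\int w|c_1-c_2|\le\sum_n1/(2n^2)<\infty$. The network is linear and nonexpansive in the Euclidean norm. The solution that equals $(c_1,c_2)$ at a sufficiently late time therefore stays within $1/2$ of $(c_1,c_2)$ afterwards. It does not synchronize, since $|c_1-c_2|=2$ at odd multiples of $\pi$.

\medskip
\noindent{\bf Example 3} (B2 cannot be dropped). Let $f_i=-\nabla F_i$ with $F_i(y)=\frac12|y|_{C_i}^2$, where $C_1=\{(p,q):q\le0\}$ and $C_2=\{(p,q):q\ge e^{-p}\}$. The zero sets $C_1$ and $C_2$ are disjoint. With the edge always active, (\ref{syn}) is the gradient flow of the convex function $H(x)=F_1(x_1)+F_2(x_2)+\frac12|x_1-x_2|^2$, whose infimum is $0$. The standard estimate $H(x(t))\le H(x')+|x(0)-x'|^2/(2t)$, valid for all $x'$, gives $H(x(t))\to0$. So global synchronization holds.

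\section{Conclusions}
For continuous monotone self-dynamics with no common drift, and for admissible couplings with a dwell time and bounded weights, we have shown that synchronization is equivalent to the existence of a common equilibrium. The synchronous motion is quasi-periodic, and in this model oscillating nodes need no more connectivity than scalar quadratic ones. Convergence rates, state constraints, and the exact connectivity condition without a dwell time are not addressed here. Example~2 shows that the last of these must account for resonance between the switching and the nodes.

\appendix
\section*{Appendix}
\section{Proof of Lemma \ref{lemrigid}}
The maps $\varphi_t$ are $1$-Lipschitz and fix $0$. By the Arzel\`a--Ascoli theorem, there are integers $n_k$ with $s_k:=n_{k+1}-n_k\to\infty$ such that $\varphi_{n_k}$ converges to a map $\Psi$, uniformly on bounded sets. Let
$$
\cR=\{y:\varphi_{s_k}(y)\to y\}.
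$$
This set is closed, contains $0$, and is mapped into itself by each $\varphi_t$. It contains the range of $\Psi$, because
$$
|\varphi_{s_k}(\Psi(y))-\Psi(y)|\le|\Psi(y)-\varphi_{n_k}(y)|+|\varphi_{n_{k+1}}(y)-\Psi(y)|\to0 .
$$
Hence $|\varphi_t(y)|_\cR\le|\varphi_{n_k}(y)-\Psi(y)|$ for $t\ge n_k$, which proves (ii).

For $y,y'\in\cR$, the function $|\varphi_t(y)-\varphi_t(y')|$ is nonincreasing and tends to its initial value along $s_k$. It is therefore constant. As $0\in\cR$ is fixed, $\varphi_t$ preserves inner products on $\cR$, and so extends uniquely to an orthogonal map $U_t$ of ${\rm span}\,\cR$. The $U_t$ form a continuous semigroup, so $U_t=e^{St}$ with $S$ skew-symmetric. Extend $S$ by zero on the orthogonal complement. Finally, $e^{-St}y=\lim_k\varphi_{s_k-t}(y)\in\cR$ for $y\in\cR$ and $t\ge0$. This proves (i). \hfill$\square$

\section{Proof of Lemma \ref{lemlink}}
\noindent{\it Step 1.} There is $\delta\in(0,\epsilon/4)$ such that, for $y_i\in\cR_i$ and $y_j\in\cR_j$ of norm at most $2\rho$,
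\begin{equation}\label{cont}
\int_0^h|e^{S_is}y_i-e^{S_js}y_j|\,ds\le5h\delta\quad\Longrightarrow\quad|y_i|_{\cR_{\{i,j\}}}\le\epsilon/2 .
\end{equation}
Otherwise compactness gives a pair for which the integral is zero and $|y_i|_{\cR_{\{i,j\}}}\ge\epsilon/2$. The two curves are analytic and agree on $[0,h]$, so they agree on $\R$. Then $y_i=y_j\in\cR_{\{i,j\}}$, a contradiction.

By Lemma~\ref{lemrigid}(ii), choose $\ell>0$ such that $|\varphi^k_\ell(p)|_{\cR_k}\le\delta$ for $|p|\le\rho$ and $k\in\{i,j\}$.

\medskip
\noindent{\it Step 2.} Consider a time $t\in[t_n,t_{n+1})$ with $t_n\ge\ell$ and $w_{ij}(t)>0$. The arc $(j,i)$ is then present throughout the block. Define
$$
T_i=[t_n-\ell,\max\{t,t_n+h\}],\quad T_j=[t_n-\ell,t_n+h],\quad Q(t)=\int_{T_i}d_i+\int_{T_j}d_j .
$$
Both intervals have length at most $\ell+2\tau_D$. We have $|u_k|^2\le\bar wd_k$ everywhere and $w_*|x_i-x_j|^2\le d_i$ on the block. By the Cauchy--Schwarz inequality, there is $\eta>0$, independent of $t$, such that $Q(t)\le\eta$ implies
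$$
\int_{T_i}|u_i|\le\delta,\qquad\int_{T_j}|u_j|\le\delta,\qquad\int_{t_n}^{t_n+h}|x_i-x_j|\le h\delta .
$$
Suppose $Q(t)\le\eta$. For $k\in\{i,j\}$, let $y_k\in\cR_k$ be nearest to $\varphi^k_\ell(x_k(t_n-\ell))$. Lemma~\ref{lembasic}(i) and the choice of $\ell$ give
$$
|x_k(s)-e^{S_k(s-t_n)}y_k|\le2\delta,\qquad s\in T_k,\ s\ge t_n .
$$
So the premise of (\ref{cont}) holds. The orthogonal maps $e^{S_is}$ preserve $\cR_{\{i,j\}}$, and therefore
$$
|x_i(t)|_{\cR_{\{i,j\}}}\le\epsilon/2+2\delta\le\epsilon .
$$

\medskip
\noindent{\it Step 3.} For $t$ as in Step 2, with $Q(t)$ now arbitrary, we claim that
\begin{equation}\label{harnack}
\mu_k(s)\ge\gamma\mu_i(t)\quad\text{for }k\in\{i,j\},\ s\in T_k,\qquad\text{where }\gamma=\kappa e^{-\bar w(\ell+2\tau_D)} .
\end{equation}
Let $A$ be the set of nodes reachable from $i$ in the graph of the block. By (\ref{mu}) and Lemma~\ref{lemphi}(ii), $\mu_i(t)\le\sum_{l\in A}\mu_l(t_{n+1})$. Every node of $A$ is also reachable from $j$, and $t_n+h\le t_{n+1}-h$. For $s\in[t_n-\ell,t_n+h]$ and $k\in\{i,j\}$, Lemma~\ref{lemphi}(iii) therefore gives
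$$
\mu_k(s)\ge\sum_{l\in A}\mu_l(t_{n+1})\Phi_{lk}(t_{n+1},s)\ge\gamma\mu_i(t).
$$
For $s\in[t_n,t]$ we have $\mu_i(s)\ge\mu_i(t)\Phi_{ii}(t,s)\ge\gamma\mu_i(t)$. This proves (\ref{harnack}).

Now let $t$ be large, with $w_{ij}(t)>0$ and $|x_i(t)|_{\cR_{\{i,j\}}}>\epsilon$. Step 2 gives $Q(t)>\eta$, so by (\ref{harnack}),
$$
\mu_i(t)w_{ij}(t)\le\frac{\bar w}{\eta}\,\mu_i(t)Q(t)\le\frac{\bar w}{\gamma\eta}\int_{t-\ell-2\tau_D}^{t+h}\sum_k\mu_k(s)d_k(s)\,ds .
$$
The right-hand side is integrable in $t$ by (\ref{energy}) and Fubini's theorem. \hfill$\square$

\section{Proof of Lemma \ref{lempath}}
For a horizon $T$, draw $X_T$ with law $\mu(T)$ and run a Markov chain \emph{backward} to time $0$, jumping from $i$ to $j$ at rate $w_{ij}(t)$. Its generator is $-L(t)$, so its transition matrix from time $t$ to time $s\le t$ is $\Phi(t,s)$. By (\ref{mu}), these laws are consistent as $T$ varies. They define a process on $[0,\infty)$ satisfying (\ref{law}), which we take right-continuous in $t$. The rates are bounded, so bounded intervals contain finitely many jumps. A jump at $\tau$ has \emph{type} $(i,j)$ if $X_\tau=i$ and $X_{\tau-}=j$.

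\medskip
\noindent(i) Let $r$ solve test $k\ge1$ with $r(0)=\mathbf 1$. Then $r\ge0$ and $\max_ir_i$ decreases to some $\theta$. Admissibility gives $r\to\theta\mathbf 1$. Hence $Lr\to0$ and $\dot r_k\to-\theta$, which forces $\theta=0$. The Feynman--Kac formula for the backward chain gives
$$
\E\exp\Big(-\int_0^t1_{\{X_s=k\}}\,ds\Big)=\mu(t)^Tr(t)\to0 .
$$
Almost surely, then, $X$ spends infinite time at $k$.

\medskip
\noindent(ii) The expected number of jumps of type $(i,j)$ in a Borel set of times is the integral of $\mu_iw_{ij}$ over that set. By Lemma~\ref{lemlink}, almost surely only finitely many such jumps have $|Y_\tau|_{\cR_{\{i,j\}}}>\epsilon$. Apply this to all pairs and to $\epsilon=1,\frac12,\frac13,\dots$.

\medskip
\noindent(iii) For bounded Borel functions $g_{ij}(t)$, scalar or vector valued, define along each path
$$
M_g(s,t)=\sum_{\text{jumps }\tau\in(s,t]}g_{X_\tau X_{\tau-}}(\tau)-\int_s^t\sum_jw_{X_vj}(v)\,g_{X_vj}(v)\,dv .
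$$
This is a compensated jump sum of the backward chain. For fixed $T$, the process $M_g(s,T)$ is thus a martingale as $s$ decreases, and
$$
\E|M_g(s,T)|^2=\int_s^T\sum_{i,j}\mu_iw_{ij}|g_{ij}|^2\,dv .
$$
Let $M_g^*(s)=\sup_{s\le v\le t}|M_g(v,t)|$. Since $M_g(v,t)=M_g(v,T)-M_g(t,T)$, Doob's inequality and monotone convergence give
\begin{equation}\label{doob}
\E\,M_g^*(s)^2\le16\int_s^\infty\sum_{i,j}\mu_iw_{ij}|g_{ij}|^2\,dv .
\end{equation}
We use the $N+1$ choices
$$
g^0_{ij}=|x_i|^2-|x_j|^2,\qquad g^k_{ij}(v)=e^{-S_kv}\big(x_i(v)-x_j(v)\big),\quad k\in\V .
$$
Each is bounded by a constant times $|x_i-x_j|$. By (\ref{energy}), the right-hand side of (\ref{doob}) tends to zero as $s\to\infty$. Since $M_g^*$ is nonincreasing,
$$
\beta(s):=M^*_{g^0}(s)+4\rho\max_{k\in\V}M^*_{g^k}(s)\to0\qquad\text{almost surely.}
$$

Fix a path on which this holds, and let $s,t,I,k,y$ be as in the statement. Put $c(v)=e^{S_k(v-s)}y$, $D_i=|x_i-c|^2$ and $g_{ij}=D_i-D_j$. By (\ref{D}), $\dot D_i\le-\sum_jw_{ij}g_{ij}$ for $i\in I$. Adding the changes of $D_{X_v}(v)$ between jumps and at jumps, including a possible jump at $t$, gives
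$$
|Y_t-c(t)|^2-|Y_s-y|^2\le M_g(s,t).
$$
Now $g_{ij}=g^0_{ij}-2\langle g^k_{ij},e^{-S_ks}y\rangle$, and $M_g$ is linear in $g$ along each path. Hence $M_g(s,t)\le\beta(s)$, simultaneously for all choices of $s,t,I,k,y$. \hfill$\square$

\section{Proof of Lemma \ref{lempseudo}}
We use induction on $m$, the case $m=0$ being trivial. Let $x^n$ be a $(1/n)$-pseudo-orbit, and put $\Lambda_n=\limsup_{t\to\infty}|x_1^n(t)|\in[0,\infty]$.

\medskip
\noindent{\it Step 1: the bounded case.} Suppose that $\Lambda_n\le\Lambda<\infty$ along a subsequence. Let $z_n$ be a limit point of $\frac1T\int_0^Tx_1^n$ as $T\to\infty$, so that $|z_n|\le\Lambda$. For all $i$ and $y$, B1 gives
$$
\tfrac12\tfrac{d}{dt}|x_i^n-y|^2\le\langle x_i^n-y,f_i(y)\rangle+|x_i^n-y|/n .
$$
Averaging in time, we obtain
$$
0\le\langle z_n-y,f_i(y)\rangle+\big(|f_i(y)|+\Lambda+1+|y|\big)/n .
$$
By Lemma~\ref{lembasic}(ii), any limit point of $z_n$ is a common zero. This step does not use B2.

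\medskip
\noindent{\it Step 2: long intervals far from the origin.} Suppose now that $\Lambda_n\to\infty$. Replacing $x^n$ by a later member of the sequence, we may assume $\Lambda_n\ge n^2+1$. Put $\varrho_n=|x_1^n|$. There is $t\ge n$ with
$$
\varrho_n(t)\ge n^2,\qquad\varrho_n(t)\ge\varrho_n(t-n)-1 .
$$
Indeed, if $\Lambda_n<\infty$, take a late time at which $\varrho_n\ge\Lambda_n-1/2$. Otherwise take a late time at which $\varrho_n$ equals its running maximum. Shift time so that $t=n$. By B1, $\dot\varrho_n\le C:=|f_1(0)|+1$. Hence
\begin{equation}\label{far}
\varrho_n\ge n^2-Cn\ \text{ on }[0,n],\qquad\varrho_n(n)\ge\varrho_n(0)-1 .
\end{equation}

Fix $i$ and $y$. For large $n$, define on $[0,n]$
$$
\nu_n=\frac{x_1^n}{\varrho_n},\qquad\psi^n_{i,y}=\Big\langle\frac{x_i^n-y}{|x_i^n-y|},\,f_i(y)-f_i(x_i^n)\Big\rangle\ge0 .
$$
By (\ref{far}) and the pseudo-orbit inequalities, uniformly on $[0,n]$ as $n\to\infty$,
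$$
|x_i^n-y|=\varrho_n-\langle\nu_n,y\rangle+o(1),\qquad\tfrac{d}{dt}|x_i^n-y|=\langle\nu_n,f_i(y)\rangle-\psi^n_{i,y}+o(1).
$$
Therefore, uniformly in $0\le s\le t\le n$,
\begin{equation}\label{horo}
\Big[\varrho_n-\langle\nu_n,y\rangle\Big]_s^t=\int_s^t\langle\nu_n,f_i(y)\rangle-\int_s^t\psi^n_{i,y}+(1+t-s)\,o(1).
\end{equation}

\medskip
\noindent{\it Step 3: the terms $\psi$ vanish in the limit.} Pass to a subsequence along which $\frac1n\int_0^n\nu_n\to\bar\nu$. Apply (\ref{horo}) on $[0,n]$, where its left-hand side is at least $-1-2|y|$. This gives
$$
0\le\limsup_n\frac1n\int_0^n\psi^n_{i,y}\le\langle\bar\nu,f_i(y)\rangle\qquad\text{for all }i,y .
$$
By B2 the right-hand side is zero.

Let $\mathcal Y=\{y_1,y_2,\dots\}$ be a dense subset of $\R^m$ containing $0$ and the standard basis vectors $b_1,\dots,b_m$. If $q_n\to\infty$ slowly enough, the mean of $\sum_i\sum_{q\le q_n}\psi^n_{i,y_q}$ over $[0,n]$ tends to zero. Choose a unit interval $[s_n,s_n+1]\subseteq[0,n]$ over which the integral of this sum is at most that mean. Then
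\begin{equation}\label{slack}
\int_{s_n}^{s_n+1}\psi^n_{i,y}\to0,\qquad i\in\V,\ y\in\mathcal Y .
\end{equation}
Subtract (\ref{horo}) for the pair $(1,0)$ from (\ref{horo}) for $(i,y)$. By (\ref{slack}), uniformly in $s\in[0,1]$,
\begin{equation}\label{diff}
\langle\nu_n(s_n+s)-\nu_n(s_n),y\rangle=-\int_{s_n}^{s_n+s}\langle\nu_n,f_i(y)-f_1(0)\rangle+o(1),\qquad y\in\mathcal Y .
\end{equation}
Let $B$ be the matrix whose $q$th row is $(f_1(0)-f_1(b_q))^T$. For $i=1$ and $y=b_1,\dots,b_m$, (\ref{diff}) reads
$$
\nu_n(s_n+s)=\nu_n(s_n)+\int_{s_n}^{s_n+s}B\nu_n+o(1).
$$
Along a further subsequence, $\nu_n(s_n)\to\nu_*$. By Gr\"onwall's inequality, $\nu_n(s_n+s)$ converges uniformly on $[0,1]$ to $\nu(s)=e^{Bs}\nu_*$, and $|\nu(s)|=1$.

The subspace $E={\rm span}\{\nu(s):0\le s\le1\}$ is nonzero and invariant under $B$. Pass to the limit in (\ref{diff}) and differentiate in $s$. By linearity in $\nu(s)$ and continuity in $y$,
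\begin{equation}\label{factor}
\langle p,f_i(y)-f_1(0)\rangle=-\langle Bp,y\rangle,\qquad p\in E,\ y\in\R^m,\ i\in\V .
\end{equation}

\medskip
\noindent{\it Step 4: splitting off $E$.} Taking $i=1$ and $y=p$ in (\ref{factor}) and using B1 shows that $\langle Bp,p\rangle\ge0$ on $E$. This form vanishes at each $\nu(s)$, because $|\nu(s)|$ is constant. The zeros of a semidefinite quadratic form make up a subspace, so the form vanishes on $E$. Thus $B$ is skew-symmetric on $E$.

Let $P$ and $P^\perp$ be the orthogonal projections onto $E$ and $E^\perp$, and put $b=Pf_1(0)$. Then (\ref{factor}) becomes
$$
Pf_i(y)=b+BPy,\qquad y\in\R^m,\ i\in\V .
$$
For $p\in E\cap\ker B$, the number $\langle p,f_i(y)\rangle=\langle p,b\rangle$ is independent of $i$ and $y$. Applying B2 to $p$ or to $-p$ shows that it is zero. By skew-symmetry $b\in B(E)$, so $b+Bz'=0$ for some $z'\in E$.

The field $\tilde f_i=P^\perp f_i=f_i-b-BP$ is dissipative and takes its values in $E^\perp$. For $p\in E$, $p'\in E^\perp$ and $\lambda>0$, this gives
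$$
\langle\tilde f_i(y+p+\lambda p')-\tilde f_i(y),p'\rangle\le0 .
$$
Let $\lambda\downarrow0$. Since $p'\in E^\perp$ is arbitrary, $\tilde f_i(y+p)=\tilde f_i(y)$. Consequently,
$$
f_i(y)=b+BPy+\tilde f_i(P^\perp y).
$$
It follows that the restrictions of the $\tilde f_i$ to $E^\perp$ satisfy B1 and B2, and that $(P^\perp x_i^n)_{i\in\V}$ is a $(1/n)$-pseudo-orbit for them. As $\dim E^\perp<m$, they have a common zero $z''\in E^\perp$ by induction. Then $z'+z''\in\bigcap_iZ_i$. \hfill$\square$

\end{document}
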